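# Spiked Matrix Factorization Beyond the Square-Root Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorizing a noisy low-rank matrix means recovering its individual rank-one terms, and not only their span. For an $n\times n$ symmetric matrix with random sign factors, existing noise-tolerant polynomial-time guarantees stop at rank about $\sqrt n$. We show that this barrier can be passed when the weights of the factors are spread out. In this paper, (a) we give a polynomial-time algorithm that separates the factors up to rank $n^{3/4}/\mathrm{polylog}(n)$ for every sub-Gaussian prior with nonzero fourth cumulant, and up to rank $n^{5/6}/\mathrm{polylog}(n)$ for skewed priors, at any constant signal-to-noise ratio above the spectral threshold; (b) we prove that individual eigenvectors fail beyond rank $\sqrt n\,\mathrm{polylog}(n)$; (c) for sign factors, we attain the Bayes error and the exact recovery threshold of an oracle that knows all the other factors; and (d) we deduce that $d$ independent principal components with spread variances can be learned from $\tilde O(d^{4/3})$ samples.

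## 1 Introduction

Many unsupervised learning problems ask for the latent vectors $s_1,\dots,s_r\in\mathbb R^n$ behind a matrix
$$Y=\frac1n\sum_{j=1}^r\lambda_js_js_j^\top+\sigma W,\tag{1}$$
where the $\lambda_j$ are unknown weights and $W$ is noise. With $s_j\in\{-1,1\}^n$, the factors may be overlapping binary labels of $n$ objects, or the patterns stored in a Hopfield network. The rank-one problem is well understood (Deshpande et al., 2017; Montanari and Venkataramanan, 2021). For growing rank, Pourkamali et al. (2024) conjectured that sublinear ranks behave statistically like rank one, and Barbier et al. (2024) proved this for slowly growing ranks. At linear rank, factorization appears to be computationally hard (Camilli and Mézard, 2023; Barbier et al., 2025). How large a rank can be factorized efficiently?

Three approaches are available for sign factors, and they meet the same barrier.

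(a) The semidefinite method of Kueng and Tropp (2021) treats noiseless matrices. It needs the pairwise entrywise products of the factors to be linearly independent, which forces $r\le\sqrt{2n}+1$. Luh (2026) showed that random factors satisfy this condition essentially up to that bound.

(b) One may estimate the span of the factors and then rotate it by independent component analysis (ICA) or varimax. The guarantees need $n\gtrsim r^2$ (Auddy and Yuan, 2023; Bing et al., 2023).

(c) When the weights are distinct, one may use the eigenvectors of $Y$ themselves. Most gaps between weights are $O(1/r)$, while the factors are coupled at order $n^{-1/2}$, so this again needs $r\lesssim\sqrt n$.

Lattice reduction passes such barriers in related problems, but tolerates only exponentially small noise (Zadik et al., 2022). To our knowledge, it has remained open whether a polynomial-time method can recover sign factors from noisy data at any rank $n^{1/2+\Omega(1)}$. We answer this positively. The relevant quantity turns out to be the number of weights in a short interval, and not the rank.

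The paper is organized around the following contributions.

- In Section 2, we show that a narrow window of the spectrum of $Y$ retains almost all the spectral information about a factor, even when no single eigenvector is correlated with it.
- In Section 3, we show that the factors can be separated up to rank $n^{3/4}$, or $n^{5/6}$ for skewed priors, up to logarithms. For sign factors, the accuracy is that of the optimal rank-one estimator.
- In Section 4, we give the algorithm, which solves one semidefinite program per window and rounds its solution.

Throughout, $n$ is large, $\ell=\log n$ and $\delta=1/\ell$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\odot$ for the entrywise product. Constants $c,C>0$ may depend on the prior and on the parameters $\kappa,\gamma$ below. An estimate holds *with high probability* (w.h.p.) if, for every fixed $k$, it holds with probability at least $1-n^{-k}$ once its constants are suitably chosen.

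## 2 Spectral Windows and Lifted Cumulants

### 2.1 Model

The entries of $S=[s_1,\dots,s_r]$ are i.i.d. copies of a fixed sub-Gaussian variable $\xi$ with mean $0$ and variance $1$. Independently, $W$ follows the Gaussian orthogonal ensemble (GOE), with variance $1/n$ off the diagonal and $2/n$ on it. We fix $q\in\{3,4\}$ such that the $q$-th cumulant $\chi$ of $\xi$ is nonzero. Thus $\chi=\mathbb E\xi^3$ or $\chi=\mathbb E\xi^4-3$. Uniform signs have $q=4$ and $\chi=-2$.

The weights are deterministic, and $\Lambda=\mathrm{Diag}(\lambda_1,\dots,\lambda_r)$. We fix $\kappa\ge1$ and $\gamma\in(0,1)$.

**Assumption (A).** We have $0<\lambda_j\le\kappa$ and $0\le\sigma\le1-\gamma$. Every interval of length $\eta=n^{1/q-1/2}$ contains at most $m=n^{2/q}/\ell^4$ weights.

Note that $m=n\eta^2\delta^4$ and $r\le Cm/\eta\le Cn\eta$. A factor is *strong* if $\lambda_j\ge1$. By rescaling, this covers any signal-to-noise ratio $\lambda_j/\sigma$ that exceeds the spectral threshold $1$ by a constant. The algorithm knows $q,\chi,\sigma,\kappa$. It knows neither $r$ nor the weights.

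### 2.2 Reduction to a spectral window

Split the indices into sets $J_1,J_2$ of size $M=\lfloor n/\ell\rfloor$ and a set $J_0$ of size $N=n-2M$. Let $V=[v_1,\dots,v_r]$ consist of the rows of $S/\sqrt N$ in $J_0$, and let $\tau=\sigma\sqrt{n/N}\le1-\gamma/2$. Then
$$H:=\frac nNY_{J_0J_0}=V\Lambda V^\top+Z,$$
where $Z$ is $\tau$ times a GOE matrix of size $N$. For $\lambda\ge1$, put
$$\theta(\lambda)=\lambda+\tau^2/\lambda,\qquad\beta(\lambda)=\sqrt{\lambda^2-\tau^2},\qquad R_\lambda=(\theta(\lambda)I-Z)^{-1}.$$
A single factor of weight $\lambda$ would create an eigenvalue near $\theta(\lambda)$ (Benaych-Georges and Nadakuditi, 2011).

For each $\lambda$ in the grid $\mathcal G=\{1,1+\eta,1+2\eta,\dots\}\cap[1,\kappa]$, let $U\in\mathbb R^{N\times p}$ collect orthonormal eigenvectors of $H$ for all eigenvalues within $\ell\eta$ of $\theta(\lambda)$. We call this a *window*. With $\beta=\beta(\lambda)$, define the unobserved matrix
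$$B=\beta^{-1}\Lambda V^\top U\in\mathbb R^{r\times p},\qquad\text{with rows }b_1^\top,\dots,b_r^\top.$$

**Lemma 1.** *Under (A), w.h.p. every window satisfies:*

*(a) $\|U-\beta R_\lambda VB\|\le C\ell\eta$ and $\|B^\top B-I\|\le\delta^2$;*

*(b) $p\le C\ell m$;*

*(c) $|b_j|^2\ge1-C\delta^2$ for every strong $j$ with $|\lambda_j-\lambda|\le\eta$.*

The proof is in Appendix B. Thus $B$ is almost an isometry, and its range almost contains the basis vector $e_j$ of each central factor. It remains to find a unit vector $u$ with $Bu\approx\pm e_j$.

### 2.3 Lifted formulation

Each held-out index $a\in J_1\cup J_2$ gives an observable vector
$$x_a=\frac n{\beta\sqrt N}\,U^\top Y_{J_0a}=B^\top\xi_a+\frac\tau\beta\,\zeta_a\in\mathbb R^p,\tag{2}$$
where $\xi_a$ is row $a$ of $S$ and $\zeta_a$ is standard Gaussian. Given $(V,Z)$, the $x_a$ are i.i.d. copies of a centered sub-Gaussian vector $x$, whose covariance we call $\Sigma$.

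We lift $u$ to $uu^\top$ and work on the space $\mathbb S_p$ of symmetric matrices with the Frobenius norm. Define
$$\mathcal T(A)=B^\top\big(K\odot(BAB^\top)\big)B,\qquad K=\begin{cases}I_r&\text{if }q=4,\\BB^\top&\text{if }q=3.\end{cases}$$
For $q=4$, expanding fourth moments in cumulants gives
$$\mathrm{var}(x^\top Ax)=2\,\mathrm{tr}(A\Sigma A\Sigma)+\chi\langle A,\mathcal T(A)\rangle.\tag{3}$$
With $\hat\Sigma=\frac1M\sum_{a\in J_1}x_ax_a^\top$, we therefore set
$$\hat{\mathcal T}(A)=\frac1\chi\Big[\frac1M\sum_{a\in J_1}(x_a^\top Ax_a)x_ax_a^\top-\mathrm{tr}(A\hat\Sigma)\hat\Sigma-2\hat\Sigma A\hat\Sigma\Big].$$
This is the cumulant operator of ICA (Cardoso and Souloumiac, 1993). We control it by matrix concentration for the form $A\mapsto\frac1M\sum_a(x_a^\top Ax_a)^2$, a technique that Flammarion et al. (2017) used to identify a binary direction from about $p^2$ points.

For $q=3$, we contract two third-moment tensors along one index, as Hopkins et al. (2015) do for tensor PCA:
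$$\hat{\mathcal T}(A)=\frac1{2\chi^2M^2}\sum_{a\in J_1,\,a'\in J_2}(x_a^\top x_{a'})(x_a^\top Ax_{a'})(x_ax_{a'}^\top+x_{a'}x_a^\top).$$

**Lemma 2.** *Under (A), w.h.p. $\|\hat{\mathcal T}-\mathcal T\|\le C\delta^2$ in every window, as operators on $\mathbb S_p$.*

The proof is in Appendix C.

## 3 Theoretical Analysis

We compare the algorithm with an oracle that is given every term of Eq. (1) except the $j$-th factor and the noise. After subtraction, the oracle sees
$$Y_j=\lambda_js_js_j^\top/n+\sigma W.$$
Let $\varphi_j$ be a unit top eigenvector of $Y_j$.

### 3.1 Analysis for general priors

Our main result is that the oracle eigenvectors of all strong factors can be computed from $Y$ alone.

**Proposition 3 (Factorization).** *Under (A), the algorithm of Section 4 runs in polynomial time and returns a list of pairs $(w_k,\hat\lambda_k)$ with $|w_k|=1$. W.h.p. there is an injective map $k\mapsto j(k)$, whose range contains every strong factor, such that for all $k$ and $j=j(k)$,*
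$$\min_\pm|w_k\pm\varphi_j|+|\hat\lambda_k-\lambda_j|+\Big|\frac{(w_k^\top s_j)^2}n-\Big(1-\frac{\sigma^2}{\lambda_j^2}\Big)\Big|\le C\ell^{-1/8}.$$

The proof is in Appendix D. Several comments are in order.

- **Scaling between $r$ and $n$**: The weights $\lambda_j=1+j/r$ satisfy (A) when $r\le n^{1/2+1/q}/(2\ell^4)$. The exponent is $3/4$ for signs and $5/6$ for skewed priors. The list then has exactly one entry per factor.
- **No gap condition**: Weights may coincide. When $r\le n^{2/q}/\ell^4$, they may be arbitrary in $(0,\kappa]$.
- **Proof technique**: Even without noise, $|(H-\lambda_jI)v_j|$ is of order $\sqrt{r/n}$. Windows of that width would only give rank $n^{2/3}$ for signs. A resolvent argument shows that a width of about $r/n$ suffices. The same scale governs eigenvectors of diagonal matrices with a small Wigner perturbation (von Soosten and Warzel, 2019; Benigni, 2020).

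The next result, proved in Appendix B, shows that the cumulant step is needed.

**Proposition 4 (Failure of individual eigenvectors).** *Assume only $r\le n$, $0<\lambda_j\le\kappa$ and $\sigma\le1$. W.h.p., for every $t>0$, an orthonormal eigenbasis of $Y$ contains at most $C\sqrt n\,\ell^2/t$ vectors $\psi$ with $(\psi^\top s_j)^2\ge tn$ for some strong $j$.*

### 3.2 Analysis for sign factors

Let $\xi$ be a uniform sign. Given a matrix $A$, a number $\rho>1$ and a unit vector $w$, approximate message passing is the iteration
$$\begin{gathered}h^0=\sqrt{n\rho^2(\rho^2-1)}\,w,\qquad f^{-1}=h^0/\rho^2,\\ f^t=\tanh(h^t),\qquad h^{t+1}=\rho Af^t-\rho^2\big(1-|f^t|^2/n\big)f^{t-1}\quad(t\ge0).\end{gathered}\tag{4}$$

We use the following rank-one result (Deshpande et al., 2017; Montanari and Venkataramanan, 2021; see Feng et al., 2022, Section 3, for the initialization). Let $A=\rho ss^\top/n+W$, with $s$ uniform on $\{-1,1\}^n$. The Bayes risk $n^{-2}\mathbb E\|ss^\top-\mathbb E[ss^\top|A]\|_F^2$ converges to a limit $\mathrm{mmse}(\rho)$, which equals $1$ for $\rho\le1$. If $\rho>1$ and $w$ is the top eigenvector of $A$, then
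$$\lim_{t\to\infty}\ \lim_{n\to\infty}\ n^{-2}\|f^t(f^t)^\top-ss^\top\|_F^2=\mathrm{mmse}(\rho),\tag{5}$$
where the inner limit is in probability.

**Proposition 5 (Oracle accuracy).** *Assume (A) with sign factors. For a strong factor $j$, let $(w,\hat\lambda)$ be the pair matched to it in Proposition 3.*

*(a) Let $\sigma>0$ be fixed, and let $j=j(n)$ satisfy $\lambda_j/\sigma\to\rho$. Then Eq. (4), run on $(Y/\sigma,\hat\lambda/\sigma,w)$, satisfies Eq. (5) with $s=s_j$.*

*(b) Fix $\varepsilon>0$. Let $\mathcal K$ be a deterministic nonempty set of strong factors with $\lambda_j^2\ge(2+\varepsilon)\sigma^2\log(n|\mathcal K|)$. With probability tending to one, for all $j\in\mathcal K$, the iteration $y\leftarrow\mathrm{sign}(Yy)$ started at $\mathrm{sign}(w)$ equals $\pm s_j$ after $\lceil\ell\rceil$ steps.*

The proof is in Appendix E. For a single factor, the condition in (b) is the sharp exact recovery threshold of the rank-one problem (Bandeira et al., 2017; Abbe et al., 2020). Taking $\mathcal K=\{1,\dots,r\}$ gives exact sign component decomposition at rank $n^{3/4}/\mathrm{polylog}(n)$, under noise of operator norm $c/\sqrt{\log n}$.

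### 3.3 Analysis for independent principal components

**Corollary 6.** *Observe $n$ samples $\sum_{j=1}^d\sqrt{\lambda_j}\,\xi_{aj}\,o_j\in\mathbb R^d$, where the $\xi_{aj}$ are i.i.d. copies of $\xi$, the $o_j$ form an unknown orthonormal basis, and $\lambda_j\in[1,\kappa]$ satisfy (A). W.h.p. all the $o_j$ are recovered in polynomial time with error $o(1)$, up to order and signs. For $\lambda_j=1+j/d$, it suffices that $n\ge d^{4/3}\log^6d$ when $q=4$, and $n\ge d^{6/5}\log^6d$ when $q=3$.*

**Proof.** The data matrix is $X=S\Lambda^{1/2}O^\top$ with $O=[o_1,\dots,o_d]$. Hence $XX^\top/n$ follows Eq. (1) with $r=d$ and $\sigma=0$. Proposition 3 gives $w=\pm s_j/\sqrt n+o(1)$. Since $\|S^\top S/n-I\|=o(1)$, we get $X^\top w/\sqrt n=\pm\sqrt{\lambda_j}\,o_j+o(1)$. ∎

For unrestricted mixing matrices, Auddy and Yuan (2023) give low-degree evidence that efficient ICA needs about $d^2$ samples. The gain here comes from orthogonality combined with unequal variances.

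### 3.4 Discussion

We do not prove a computational lower bound. Heuristically, a factor with evenly spaced weights is spread over $r^2/n$ eigenvectors, and fourth-order methods handle dimension $\sqrt n$. This suggests, without proving it, that $3/4$ is the right exponent for signs. When all weights are equal, our result for signs only reaches rank $\sqrt n/\ell^4$. Logarithmic factors have not been optimized.

## 4 Algorithms

### 4.1 Convex program

Let $(E_\alpha)$ be an orthonormal basis of $\mathbb S_p$. In each nonempty window, we find a self-adjoint operator $\mathcal L$ on $\mathbb S_p$ such that
$$\|\mathcal L-\hat{\mathcal T}\|\le\delta,\qquad\sum_\alpha\mathcal L(E_\alpha)^2\preceq(1+\delta)I.\tag{6}$$
By a Schur complement, this is a semidefinite feasibility problem of polynomial size. Bounding the second quantity before taking a Gaussian contraction is an idea of Ma et al. (2016) and Schramm and Steurer (2017). Here the factors near the edge of a window are neither orthogonal nor negligible, so we give a direct analysis.

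### 4.2 Rounding

1. In each window, repeat the following $n$ times. Draw a standard Gaussian $\Gamma\in\mathbb S_p$, and let $u$ be a unit eigenvector of $\mathcal L(\Gamma)$ for its largest eigenvalue. *Accept* $u$ if $u^\top\mathcal L(uu^\top)u\ge1-\sqrt\delta$.
2. For each accepted $u$, form the pair $(w,\lambda)$, where $w$ is $Uu$ padded with zeros and $\lambda$ is the grid point of the window.
3. Scan the pairs, and keep a pair if $|w^\top w'|\le1/2$ for every $w'$ already kept.

**Lemma 7.** *Suppose $p\le n^{2/3}$, $\|B^\top B-I\|\le\delta^2$ and $\|\hat{\mathcal T}-\mathcal T\|\le C\delta^2$. Then $\mathcal T$ satisfies Eq. (6) with $\delta/2$ in place of $\delta$. Moreover, for any solution $\mathcal L$ of Eq. (6):*

*(a) every accepted $u$ satisfies $\min_\pm|Bu\pm e_j|\le C\delta^{1/4}$ for some $j$;*

*(b) if $|b_j|^2\ge1-C\delta^2$, each draw yields an accepted $u$ with this index $j$ with probability at least $n^{-0.9}/2$.*

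**Running-time complexity.** We count real arithmetic operations and symmetric eigendecompositions. There are $O(1/\eta)$ windows. By Lemma 7, the feasible set of Eq. (6) contains a ball of radius $1/\mathrm{poly}(n)$, so the ellipsoid method finds a solution within a polynomial budget. A window that exceeds this budget is skipped.

## 5 Conclusion

We showed that noisy matrix factorization remains tractable well beyond rank $\sqrt n$ when the weights are spread out, with no asymptotic loss of accuracy for sign factors. The spectrum confines each factor to a small subspace, and a cumulant identifies it there. Natural next steps are lower bounds at the exponents $3/4$ and $5/6$, dependent factors, and non-Gaussian noise.

## Appendix A. Auxiliary results

We use three standard facts, with $n/2\le N\le n$ and $r\le N$. Each is applied only polynomially many times, so union bounds are left implicit.

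**(F1)** W.h.p., a GOE matrix of size $N$ has norm at most $2+n^{-1/3}$, and its spectral distribution is within Kolmogorov distance $n^{-1/3}$ of the semicircle law (Erdős et al., 2012).

**(F2)** For a fixed complex matrix $A$, w.h.p. $|v_j^\top Av_j-\mathrm{tr}A/N|\le C\ell\|A\|_F/N$. For a fixed real symmetric $A$, w.h.p.
$$\|V^\top AV-(\mathrm{tr}A/N)I\|\le C\|A\|\sqrt{(r+\ell)/N}.$$
The first bound is the Hanson–Wright inequality (Rudelson and Vershynin, 2013). The second follows by applying that inequality to $Ve$, for $e$ in a $1/4$-net of the sphere of size $9^r$. In particular, $\|V\|$ and $\|H\|$ are at most $C$.

**(F3)** A centered Gaussian symmetric $p\times p$ matrix $Q$ with $\|\mathbb EQ^2\|\le v$ satisfies $\mathbb P(\|Q\|>t)\le2pe^{-t^2/(2v)}$. The average of $M$ i.i.d. symmetric matrices $X$ of polynomial size, with $\|X\|\le b$ and $\|\mathbb EX^2\|\le v$, is w.h.p. within $C(\sqrt{v\ell/M}+b\ell/M)$ of its mean (Tropp, 2015, Chapters 4 and 6).

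Let $g_0(z)=\int(t-z)^{-1}d\mu_\tau(t)$, where $\mu_\tau$ is the semicircle law of variance $\tau^2$, or a point mass at $0$ if $\tau=0$. For $\lambda\in[1,\kappa+1]$, we have $\theta(\lambda)-2\tau=(\lambda-\tau)^2/\lambda\ge c$, $\beta(\lambda)\ge c$, $0<\theta'(\lambda)\le1$, and
$$g_0(\theta(\lambda))=-1/\lambda,\qquad g_0'(\theta(\lambda))=1/\beta(\lambda)^2.\tag{7}$$
Under (A), facts (F1) and (F2) therefore give, w.h.p., for all $\lambda,\lambda'\in\mathcal G$ and $j\ne k$,
$$\|V^\top R_\lambda V-\lambda^{-1}I\|+\|\beta(\lambda)^2V^\top R_\lambda^2V-I\|+|v_j^\top R_\lambda R_{\lambda'}v_k|\le C\sqrt\eta.\tag{8}$$

**Lemma 8.** *Let $(F_a,y_a)_{a\le M}$ be i.i.d. copies of a pair $(F,y)$, formed of a symmetric matrix and a vector. Suppose that their dimensions and $\mathbb E\|F\|^2|y|^4$ are polynomially bounded, and that $\|\mathbb Eyy^\top\|\le C$. Suppose that w.h.p. $\|F\|\le Ch$ and $|y|^2\le CD$, where $h\ge1$ and $1\le D\le M/\ell$. Then w.h.p.*
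$$\Big\|\frac1M\sum_aF_a\otimes y_ay_a^\top-\mathbb E[F\otimes yy^\top]\Big\|\le Ch\sqrt{D\ell/M}.$$

**Proof.** Let $X$ equal $F\otimes yy^\top$ when both bounds hold, and $0$ otherwise. W.h.p. this changes no sample. By Cauchy–Schwarz, it changes the mean by at most $1/n$. Since $\|X\|\le ChD$ and $X^2\preceq Ch^2D\,(I\otimes yy^\top)$, fact (F3) applies. ∎

## Appendix B. Proofs for spectral windows

### B.1 Leave-one-out estimate

For $z$ in the upper half-plane, write
$$G=(H-zI)^{-1},\qquad G_j=(H-\lambda_jv_jv_j^\top-zI)^{-1},$$
$$g=\mathrm{tr}\,G/N,\qquad g_j=v_j^\top G_jv_j,\qquad\nu=\mathrm{Im}\,g.$$
The next lemma uses the leave-one-out method of Silverstein and Bai (1995). It does not need the spacing condition in (A).

**Lemma 9.** *Fix $z$ with $|z|\le C$ and $\epsilon=\mathrm{Im}\,z\ge\ell^2/\sqrt n$. W.h.p., $\nu\ge c\epsilon$ and, for all $j$,*
$$|g_j-g|\le\frac{C\ell\nu}{\sqrt n\,\epsilon}\le\frac\nu2,\qquad\lambda_j^2|Gv_j|^2=\frac{\mathrm{Im}\,g_j}{\epsilon\,|g_j+1/\lambda_j|^2}\le\frac{6\nu}{\epsilon\,|g+1/\lambda_j|^2}.\tag{9}$$

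**Proof.** The bound $\nu\ge c\epsilon$ follows from $\|H\|\le C$. A rank-one perturbation changes the trace of the resolvent by at most $1/\epsilon$. Hence $\|G_j\|_F^2=\mathrm{Im}\,\mathrm{tr}\,G_j/\epsilon\le2N\nu/\epsilon$. Since $G_j$ is independent of $v_j$, (F2) gives
$$|g_j-g|\le C\ell\sqrt{\frac\nu{N\epsilon}}+\frac1{N\epsilon}\le\frac{C\ell\nu}{\sqrt n\,\epsilon}.$$
The Sherman–Morrison formula gives $Gv_j=G_jv_j/(1+\lambda_jg_j)$, and $|G_jv_j|^2=\mathrm{Im}\,g_j/\epsilon$. This proves the identity in Eq. (9). The last inequality uses $|g_j-g|\le\nu/2$ and $|g+1/\lambda_j|\ge\nu$. ∎

### B.2 Proof of Proposition 4

Apply Lemma 9 with $N=n$ and $H=Y$. Partition $[-C,C]$ into $O(1/\epsilon)$ intervals of length $\epsilon=\ell^2/\sqrt n$, and take $z$ at height $\epsilon$ above the center of each.

If an interval contains $k$ eigenvalues, then $\nu\ge k/(2n\epsilon)$. For an eigenvector $\psi$ with eigenvalue in this interval and a strong $j$, Eq. (9) gives
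$$(\psi^\top v_j)^2\le2\epsilon^2|Gv_j|^2\le12\epsilon/\nu\le24\ell^4/k.$$
Thus $(\psi^\top v_j)^2\ge t$ forces $k\le24\ell^4/t$. Summing over the intervals proves the claim. ∎

### B.3 Resolvent estimate for spread weights

**Lemma 10.** *Assume (A). Fix $z=t+i\eta$ with $\theta(1)-2\ell\eta\le t\le\theta(\kappa)+2\ell\eta$. W.h.p.,*
$$\max_j|g_j-g_0(z)|\le C\eta\delta^3,\qquad\sum_j\lambda_j^2|Gv_j|^2\le Cm/\eta^2.$$

**Proof.** Since $|\lambda_j-\lambda_k|\le\kappa^2|1/\lambda_j-1/\lambda_k|$, every interval of length $\eta$ contains at most $Cm$ of the numbers $1/\lambda_j$. Order these numbers by their distance to $-\mathrm{Re}\,g$. As $\nu\ge c\eta$, the $k$-th one satisfies $|g+1/\lambda_j|\ge c\eta\max(1,k/m)$. Therefore, wherever $\mathrm{Re}\,g$ lies,
$$\sum_j\frac1{|g+1/\lambda_j|}\le\frac{Cm\ell}\eta,\qquad\sum_j\frac1{|g+1/\lambda_j|^2}\le\frac{Cm}{\eta^2}.\tag{10}$$

Let $R=(Z-zI)^{-1}$, so that $\|R\|\le C$ by (F1). The identity $G-R=-GV\Lambda V^\top R$, with Eqs. (9) and (10), gives
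$$\Big|g-\frac{\mathrm{tr}R}N\Big|\le\frac CN\sum_j\lambda_j|Gv_j|\le\frac{Cm\ell}{n\eta}\sqrt{\frac\nu\eta}=C\eta\delta^3\sqrt{\frac\nu\eta}.$$
Since $\mathrm{Im}\,\mathrm{tr}R/N\le\eta\|R\|^2\le C\eta$, we get $\nu/\eta\le C+C\sqrt{\nu/\eta}$. Hence $\nu\le C\eta$.

The second claim now follows from Eqs. (9) and (10). For the first, add the three bounds
$$|g_j-g|\le C\ell/\sqrt n,\qquad|g-\mathrm{tr}R/N|\le C\eta\delta^3,\qquad|\mathrm{tr}R/N-g_0(z)|\le Cn^{-1/3},$$
and use $\eta\ge n^{-1/4}$. ∎

### B.4 Proof of Lemma 1

(a) With $\theta=\theta(\lambda)$, we have $(\theta I-Z)U=\beta VB+(\theta I-H)U$. The last term has norm at most $\ell\eta$, so multiplying by $R_\lambda$ gives the first claim. Since $\|B\|\le C$, Eq. (8) then gives
$$I=U^\top U=B^\top B+O(\sqrt\eta+\ell\eta),$$
and the error is below $\delta^2$.

(b) Cover the window by $O(\ell)$ intervals $[t_k-\eta,t_k+\eta]$ with centers in the window, and put $z_k=t_k+i\eta$. Then $UU^\top\preceq2\eta^2\sum_kG(z_k)^*G(z_k)$. By (a) and Lemma 10,
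$$p\le2\|B\|_F^2\le C\sum_j\lambda_j^2|U^\top v_j|^2\le C\ell m.$$

(c) Take $z=\theta(\lambda_j)+i\eta$. Lemma 10, Eq. (7) and a Taylor expansion give
$$g_j+1/\lambda_j=i\eta/\beta(\lambda_j)^2+O(\eta\delta^3).$$
By the identity in Eq. (9), $\eta^2\lambda_j^2|Gv_j|^2=\beta(\lambda_j)^2+O(\delta^3)$. Eigenvalues outside the window are at distance at least $(\ell-1)\eta$ from $\theta(\lambda_j)$, so
$$\eta^2|Gv_j|^2\le|U^\top v_j|^2+C\delta^2.$$
The claim follows because $b_j=\lambda_jU^\top v_j/\beta$ and $\beta(\lambda_j)=\beta+O(\eta)$. ∎

## Appendix C. Proof of Lemma 2

Condition on $(V,Z)$ satisfying Lemma 1, and put $P=\ell m=n^{2/q}\delta^3$. By Eq. (2), every unit projection of $x$ has sub-Gaussian norm at most $C$. Hence $\|\Sigma\|\le C$, and w.h.p. $|x|^2\le C(p+\ell)\le CP$.

### C.1 Fourth cumulant

Apply Lemma 8 with $F=1$, $y=(1,\,xx^\top-\Sigma)\in\mathbb R\oplus\mathbb S_p$ and $D=P^2$. The bound $\|\mathbb Eyy^\top\|\le C$ follows from Eq. (3). The resulting error is $CP\sqrt{\ell/M}\le C\delta^2$.

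The off-diagonal block gives $\|\hat\Sigma-\Sigma\|_F\le C\delta^2$. Together with the lower diagonal block, this shows that the empirical covariance operator of $xx^\top$ is within $C\delta^2$ of the true one. That empirical operator is given by the first two terms of $\chi\hat{\mathcal T}$. Finally, $\|\hat\Sigma A\hat\Sigma-\Sigma A\Sigma\|_F\le C\delta^2\|A\|_F$, and Eq. (3) concludes.

### C.2 Third cumulant

For $x'\in\mathbb R^p$, define
$$T(x')=\mathbb E[(x^\top x')xx^\top]=\chi\sum_j(b_j^\top x')b_jb_j^\top,\qquad\hat T(x')=\frac1M\sum_{a\in J_1}(x_a^\top x')x_ax_a^\top.$$
Identify $F\otimes F'$ with the map $A\mapsto FAF'$, and set
$$\Omega_2=\frac1M\sum_{a\in J_2}\hat T(x_a)\otimes x_ax_a^\top,\qquad\Omega_1=\frac1M\sum_{a\in J_1}x_ax_a^\top\otimes T(x_a),\qquad\Omega_0=\sum_{k=1}^pT(e_k)\otimes T(e_k).$$
The conditional mean of $\Omega_2$ given the samples in $J_1$ is $\Omega_1$, and $\mathbb E\Omega_1=\Omega_0$. The compressions of $\Omega_2$ and $\Omega_0$ to $\mathbb S_p$ are $\chi^2\hat{\mathcal T}$ and $\chi^2\mathcal T$. We apply Lemma 8 three times, always with $y=x$ and $D=P$.

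First, w.h.p. $\|T(x)\|\le C\max_j|b_j^\top x|\le C\sqrt\ell$. Taking $F=T(x)$ and exchanging the tensor factors gives $\|\Omega_1-\Omega_0\|\le C\ell\sqrt{P/M}\le\delta^2$.

Second, fix $x'$ with $|x'|^2\le CP$. Taking $F=x^\top x'$ and $h=\sqrt{P\ell}$ gives $\|\hat T(x')-T(x')\|\le CP\ell/\sqrt M$ w.h.p. Since $P\ell/\sqrt M\ge\sqrt\ell$, a fresh sample $x$ satisfies $\|\hat T(x)\|\le CP\ell/\sqrt M$ w.h.p., jointly over $x$ and the samples in $J_1$. By Markov's inequality, w.h.p. the samples in $J_1$ are such that this bound holds w.h.p. over $x$.

Third, condition on such samples, all of squared norm at most $CP$, and take $F=\hat T(x)$. This gives
$$\|\Omega_2-\Omega_1\|\le C(P\ell)^{3/2}/M\le C\delta^2.\qquad∎$$

## Appendix D. Proofs for rounding

### D.1 Proof of Lemma 7

**Feasibility.** The first constraint holds by assumption. For the second, note that $\sum_\alpha\mathcal T(E_\alpha)^2=\mathbb E\,\mathcal T(\Gamma)^2$.

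Let $\Gamma_r$ be standard Gaussian in $\mathbb S_r$. The map $A\mapsto BAB^\top$ has norm at most $\|B\|^2$. Hence $\|B\|^2\Gamma_r$ has the law of $B\Gamma B^\top$ plus an independent centered Gaussian matrix, which gives
$$\mathbb E\big(K\odot(B\Gamma B^\top)\big)^2\preceq\|B\|^4\,\mathbb E(K\odot\Gamma_r)^2.$$
The last expectation is diagonal, with entries $K_{jj}^2+\frac12\sum_{k\ne j}K_{jk}^2\le\|K\|^2$. Therefore
$$\mathbb E\,\mathcal T(\Gamma)^2\preceq\|B\|^8\|K\|^2I\preceq(1+\delta^2)^6I\preceq(1+\delta/2)I.$$
In the rest of the proof we use $\|\mathcal L-\mathcal T\|\le2\delta$.

**Part (a).** Let $u$ be accepted and put $y=Bu$, so that $|y|^2\le1+\delta^2$. Then
$$1-\sqrt\delta-2\delta\le u^\top\mathcal T(uu^\top)u=\sum_{j,k}K_{jk}y_j^2y_k^2\le\|K\|\sum_jy_j^4\le(1+\delta^2)^2\max_jy_j^2.$$
Some $j$ thus has $y_j^2\ge1-C\sqrt\delta$, which gives $\min_\pm|y\pm e_j|^2\le C\sqrt\delta$.

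**Part (b).** Let $u_0=b_j/|b_j|$ and $A_0=u_0u_0^\top$. The vector $Bu_0$ has $j$-th entry $|b_j|\ge1-C\delta^2$ and squared norm at most $1+\delta^2$. Hence $|Bu_0-e_j|\le C\delta$. The entries of $K$ are bounded by $2$, and $K_{jj}=1+O(\delta^2)$. It follows that $\mathcal T(A_0)=K_{jj}b_jb_j^\top+O(\delta)$ in Frobenius norm, so
$$\|\mathcal L(A_0)-A_0\|_F\le C\delta.\tag{11}$$

Write $\Gamma=\omega A_0+\Gamma'$, where $\omega=\langle\Gamma,A_0\rangle$ is standard normal and independent of $\Gamma'$. Put $Q=\mathcal L(\Gamma')$. Then
$$\mathbb EQ^2=\sum_\alpha\mathcal L(E_\alpha)^2-\mathcal L(A_0)^2.$$
By Eqs. (6) and (11), $\|\mathbb EQ^2\|\le1+\delta$ and $\mathbb E|Qu_0|^2\le C\delta$. By (F3), $p\le n^{2/3}$ and Markov's inequality, with probability at least $1/2$,
$$\|Q\|\le1.2\sqrt\ell\qquad\text{and}\qquad|Qu_0|\le C\sqrt\delta.$$
Independently, $\omega\in[1.3\sqrt\ell,1.4\sqrt\ell]$ with probability at least $n^{-0.9}$. On these events, using $\delta\sqrt\ell=\sqrt\delta$,
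$$\big\|\mathcal L(\Gamma)-\omega A_0-(I-A_0)Q(I-A_0)\big\|\le C\sqrt\delta.$$
The matrix $\omega A_0+(I-A_0)Q(I-A_0)$ has top eigenvector $u_0$ and spectral gap at least $0.1\sqrt\ell$. The Davis–Kahan theorem gives $\min_\pm|u\pm u_0|\le C\delta$. Therefore $u^\top\mathcal L(uu^\top)u\ge1-C\delta$, so $u$ is accepted, and $Bu=\pm e_j+O(\delta)$. ∎

### D.2 Proof of Proposition 3

Work on the events of Lemmas 1 and 2 and of Eq. (8), so that Lemma 7 applies in every window. Every strong weight is within $\eta$ of a grid point. By Lemma 1(c) and Lemma 7(b), the $n$ draws w.h.p. produce an accepted vector for every strong factor.

Now let $u$ be any accepted vector, with grid point $\lambda$ and index $j$. Put $\epsilon=\delta^{1/4}$, $w=Uu$ and $y=Bu$. Choose the sign of $u$ so that $|y-e_j|\le C\epsilon$. Lemma 1(a) gives
$$w=\beta R_\lambda v_j+O(\epsilon).\tag{12}$$

**Weight and overlap.** By definition, $y_j=\lambda_jv_j^\top w/\beta$. By Eqs. (8) and (12), this equals $\lambda_j/\lambda+O(\epsilon)$. Hence $|\lambda_j-\lambda|\le C\epsilon$. After padding $w$ with zeros,
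$$\frac{(w^\top s_j)^2}n=\frac Nn\,\frac{\beta^2y_j^2}{\lambda_j^2}=1-\frac{\sigma^2}{\lambda_j^2}+O(\epsilon).$$

**Oracle eigenvector.** Let $H_j=\lambda_jv_jv_j^\top+Z$. Then $(H-H_j)w=\beta V(y-y_je_j)$ has norm $O(\epsilon)$. Since $w$ lies in the window, the padded vector satisfies
$$w^\top Y_jw=\frac Nn\,w^\top H_jw\ge\theta(\lambda)-C\epsilon.$$
To bound the top eigenvalue of $Y_j$, put $\mu=\max(\lambda_j,1)+\delta$ and $t=\mu+\sigma^2/\mu$. Facts (F1) and (F2), with Eq. (7) in dimension $n$, give w.h.p. for all $j$
$$\lambda_js_j^\top(tI-\sigma W)^{-1}s_j/n=\lambda_j/\mu+O(n^{-1/3})<1.$$
Hence $Y_j\prec tI$, and $t\le\theta(\lambda)+C\epsilon$. By interlacing, the second eigenvalue of $Y_j$ is at most $\|\sigma W\|\le\theta(\lambda)-c$. Expanding $w$ in the eigenbasis of $Y_j$ gives $1-(w^\top\varphi_j)^2\le C\epsilon$. Thus $\min_\pm|w\pm\varphi_j|\le C\delta^{1/8}$.

**Removal of duplicates.** Two accepted vectors with the same index are both close to $\pm\varphi_j$, so their inner product is $\pm1+o(1)$. Two with different indices have inner product $O(\epsilon)$, by Eqs. (8) and (12). Step 3 therefore keeps exactly one vector for each index that occurs. ∎

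## Appendix E. Proof of Proposition 5

### E.1 Bayes error

Let $A=\rho s_js_j^\top/n+W$, with top eigenvector $\varphi$. Since $\|Y_j/\sigma-A\|=o(1)$ and $A$ has a spectral gap bounded away from zero, Proposition 3 gives $w=\pm\varphi+o_P(1)$. It also gives $\hat\lambda/\sigma\to\rho$ in probability.

Let $(\bar h^t,\bar f^t)$ be the iterates of Eq. (4) for $(A,\rho,\varphi)$. They depend only on $(s_j,W)$. The iteration is odd in its starting vector, so we may align the sign of $w$ with that of $\varphi$.

Let $S_{-j}$ contain the other factors. For $t\ge0$, the vector $\bar f^t$ is independent of $S_{-j}$ and has norm at most $\sqrt n$. Hence $\mathbb E|S_{-j}^\top\bar f^t|^2\le rn$. Since $\|S\|\le C\sqrt n$ w.h.p.,
$$|(Y/\sigma-A)\bar f^t|\le o(\sqrt n)+O_P(\sqrt r)=o_P(\sqrt n).$$
Now write
$$(Y/\sigma)f^t-A\bar f^t=(Y/\sigma)(f^t-\bar f^t)+(Y/\sigma-A)\bar f^t.$$
We have $\|Y\|\le C$, the function $\tanh$ is $1$-Lipschitz, and $\big||f^t|^2-|\bar f^t|^2\big|\le2\sqrt n\,|f^t-\bar f^t|$. By induction, $|h^t-\bar h^t|+|f^t-\bar f^t|=o_P(\sqrt n)$ for every fixed $t$. Equation (5) therefore passes from $\bar f^t$ to $f^t$. ∎

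### E.2 Exact recovery

We use a contraction argument of the kind known for Hopfield networks (Komlós and Paturi, 1988). The hypothesis forces $\sigma\to0$. For $j\in\mathcal K$ and $a\le n$,
$$S_{aj}(Ys_j)_a=\lambda_j+\frac1n\sum_{k\ne j}\lambda_k\Big(1+\sum_{a'\ne a}S_{aj}S_{ak}S_{a'k}S_{a'j}\Big)+\sigma S_{aj}(Ws_j)_a.$$
The products indexed by $(k,a')$ are independent signs. By Hoeffding's inequality, the middle term is w.h.p. $O(\sqrt{r\ell/n})=o(1)$, uniformly in $j$ and $a$. The last term is Gaussian with variance $\sigma^2(1+1/n)$.

Choose $\mu\in(0,1/2)$ with $(1-2\mu)^2(2+\varepsilon)>2$. A union bound over the $n|\mathcal K|$ pairs shows that, with probability tending to one, the last term is always at least $-(1-2\mu)\lambda_j$. Hence
$$S_{aj}(Ys_j)_a\ge\mu\qquad\text{for all }j\in\mathcal K\text{ and }a\le n.\tag{13}$$

For a set $D$ of rows, $\mathbb P\big(\|S_D\|>C(\sqrt{|D|}+\sqrt r+t)\big)\le2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). For a fixed $\alpha\in(0,1)$, a union bound gives w.h.p. $\|S_D\|^2\le C(r+\alpha n\log(e/\alpha))$ for all $|D|\le\alpha n$. Since $r=o(n)$ and $\sigma\to0$, a small enough constant $\alpha$ ensures
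$$\|Y_{D'D}\|\le\kappa\|S_{D'}\|\|S_D\|/n+\sigma\|W\|\le\mu/4\qquad\text{whenever }|D|,|D'|\le\alpha n.$$

Suppose that $y\in\{-1,1\}^n$ differs from $s_j$ on a set $D$ with $|D|\le\alpha n$. Let $D'$ be any set of at most $\alpha n$ indices at which $\mathrm{sign}(Yy)$ differs from $s_j$. By Eq. (13),
$$\mu^2|D'|\le|Y_{D'D}(y-s_j)_D|^2\le\mu^2|D|/4.$$
As this holds for every such $D'$, the next iterate has at most $|D|/4$ errors. The same argument applies to $-s_j$.

By Proposition 3 and $\sigma\to0$, the starting point $\mathrm{sign}(w)$ differs from $s_j$ or $-s_j$ in $o(n)$ places. No error remains after $\lceil\ell\rceil$ steps. ∎
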